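# ATTAINABLE DISTRIBUTIONS AND A SHARP LOWER BOUND FOR MEANS OF NORMALIZED RANDOM MEASURES WITH INDEPENDENT INCREMENTS

Claude

*Autonomous unpublished manuscript*

We study which distributions can be the law of the mean of a normalized random measure with independent increments. For absolutely continuous Lévy intensities, they are exactly the distributions having a lower semicontinuous density whose positivity set is an interval. A homogeneous intensity suffices for any continuous, strictly positive density on a compact interval. For arbitrary intensities we prove that, at any point strictly between the extremes of the support, an $\varepsilon$-neighborhood has probability at least $\exp\{-o(\sqrt{\varepsilon^{-1}\log(1/\varepsilon)})\}$ along a sequence $\varepsilon\downarrow0$. A construction shows that this rate cannot be improved. In particular, for $\beta>0$, the density proportional to $\exp(-|x|^{-\beta})$ on $(-1,1)$ is the density of such a mean if and only if $\beta\le1/2$.

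*AMS subject classifications.* Primary 60G57; secondary 62F15, 60E07.

*Key words and phrases.* Inverse problem, Lévy intensity, normalized random measure, prior elicitation, random mean, small ball probability.

**1. Introduction.** Regazzini, Lijoi and Prünster (2003) introduced normalized random measures with independent increments (normalized RMIs) and expressed the distribution function of their means in terms of the Lévy intensity. Our subject is the range of their formula. There are two reasons for wanting to know it:

1. It shows which further properties of the distribution of a mean can be proved at their level of generality.
2. It tells a statistician which prior opinions about a mean can be represented exactly within the class.

Most of the literature goes from the random measure to the law of its mean. This line of work began with the Dirichlet process [Cifarelli and Regazzini (1990)] and is surveyed in Lijoi and Prünster (2009) and Pitman (2018). For posterior distributions, see James, Lijoi and Prünster (2010).

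The opposite direction has been studied for particular processes. For the Dirichlet process with unit total mass it amounts to inverting the Markov–Krein correspondence; see Kerov (1998) and Romik (2004). The work closest to ours is Gaffi, Lijoi and Prünster (2025), who identify the base measure that yields a given mean distribution for further Dirichlet processes, the normalized stable process and the Pitman–Yor process. There the law of the weights is fixed in advance. Kessler, Hoff and Dunson (2015) impose the law of a functional by reweighting a given prior, which in general does not preserve the structure of a normalized RMI. To our knowledge, the laws attainable when the intensity itself is free have not been described.

We describe them completely for absolutely continuous intensities, and give a sufficient condition for homogeneous ones. For unrestricted intensities we do not obtain a full description. We do determine how fast the law of a mean can vanish at an interior point, through a lower bound valid for every normalized RMI and a matching construction. Qualitative results on zeros of infinitely divisible densities go back to Sharpe (1969) and Hudson and Tucker (1975). That a universal rate exists here contrasts with small deviations of Lévy processes in the uniform norm, whose probabilities can decay arbitrarily fast [Aurzada and Dereich (2009)].

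Section 2 fixes the notation. Section 3 deals with absolutely continuous and with homogeneous intensities. Section 4 contains the lower bound and its converse, and Section 5 gives two examples. All proofs are in the Appendix.

**2. Preliminaries and notation.** By an *intensity* we mean a measure $\nu$ on $\mathbb R\times(0,+\infty)$ with infinite total mass such that

$$\int\min\{1,v(1+|x|)\}\,\nu(dx\,dv)<+\infty. \tag{1}$$

Let $(x_i,v_i)$ be the points of a Poisson process with mean measure $\nu$. We call $x_i$ a *location* and $v_i$ a *size*, and set

$$T=\sum_iv_i,\qquad Y=\sum_iv_ix_i,\qquad \tilde\varphi=\frac1T\sum_iv_i\delta_{x_i},\qquad M=\int x\,\tilde\varphi(dx)=\frac YT.$$

The ratios $v_i/T$ are the *weights*, and $Q_\nu$ denotes the law of $M$. The measures $\tilde\varphi$ so obtained are the normalized RMIs of Regazzini, Lijoi and Prünster (2003) that have a finite mean, $\nu$ being their $\tilde\nu_\alpha$. Fixed atoms are allowed, and there is no deterministic component. Any other finite mean $\int h\,d\tilde\varphi$ reduces to $M$ by taking the image of $\nu$ under $(x,v)\mapsto(h(x),v)$.

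An intensity is *absolutely continuous* if it has a density with respect to $dx\,dv$. It is *homogeneous* if $\nu(dx\,dv)=P_0(dx)\rho(dv)$ for a probability measure $P_0$, in which case $E\tilde\varphi=P_0$.

We use freely the superposition, mapping and marking theorems for Poisson processes [Kingman (1993)]. The total mass of a finite measure $\theta$ is $|\theta|$. Lower semicontinuous (l.s.c.) functions may take the value $+\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**3. Means with a prescribed distribution.** We first show that the law of a mean can be corrected exactly by adding finitely many jumps.

PROPOSITION 1. *Let $h$ be a probability density on an interval $J$, l.s.c. and strictly positive on $J$. Let $\nu_0$ be an intensity with $\int v\,d\nu_0<+\infty$ whose locations lie in a compact subset of $J$. For every $\varepsilon\in(0,1)$ there is an absolutely continuous measure $\theta$ with $|\theta|=-\log(1-\varepsilon)$ such that*

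$$Q_{\nu_0+\theta}(dx)=(1-\varepsilon)Q_{\nu_0}(dx)+\varepsilon h(x)\,dx.$$

No jump is added with probability $1-\varepsilon$, so the two priors are within $\varepsilon$ in total variation. Starting from a Dirichlet process gives the sufficiency half of the following characterization.

PROPOSITION 2. *For a probability measure $Q$ on $\mathbb R$, the following are equivalent*:

(i) $Q=Q_\nu$ *for some absolutely continuous intensity $\nu$.*

(ii) $Q$ *has an l.s.c. density $f:\mathbb R\to[0,+\infty]$ such that $\{f>0\}$ is an interval.*

No condition is placed on the tails. In the intensities we construct, the law of a location depends on the size. On a compact interval this dependence can be avoided for continuous positive densities.

PROPOSITION 3. *Let $f$ be a continuous, strictly positive probability density on $[0,1]$, and let $\varepsilon>0$. There is an absolutely continuous homogeneous intensity $g(x)\,dx\,\rho(dv)$, where $g$ is a probability density on $[0,1]$ with $\|g-f\|_1\le\varepsilon$, whose mean has density $f$.*

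The proof is a nonlinear version of the iteration in the factorization theorem of Cohen (1959), with an additional argument that keeps $g$ positive. All three propositions use the familiar fact that the largest of several terms spread over many orders of magnitude dominates their sum [cf. Darling (1952)].

**4. A lower bound at interior points.** By Proposition 2, an absolutely continuous intensity gives a density that is locally bounded away from zero in the interior of its support. This fails for general intensities, but a weaker bound always holds. Put

$$W(\varepsilon)=\sqrt{\frac{\log(1/\varepsilon)}{\varepsilon}},\qquad0<\varepsilon<1.$$

PROPOSITION 4. *For every intensity, and every $\sigma$ such that $P\{M<\sigma\}>0$ and $P\{M>\sigma\}>0$,*

$$\liminf_{\varepsilon\downarrow0}\ \frac{-\log P\{|M-\sigma|\le\varepsilon\}}{W(\varepsilon)}=0. \tag{2}$$

The rate reflects two ways of making $|Y-\sigma T|/T$ small. Raising $T$ to order $N$ costs about $N\log N$ in logarithmic probability, while reducing the numerator to $\delta$ can cost almost $1/\delta$. Balancing these costs subject to $\delta/N=\varepsilon$ gives $W(\varepsilon)$. The proof must achieve both at once for an arbitrary intensity, and it uses continued fractions to do so.

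Every smaller rate occurs, and the whole density can be prescribed at the same time.

PROPOSITION 5. *Let $J$ be an open interval and $\sigma\in J$. Let $f$ be a probability density on $J\setminus\{\sigma\}$, l.s.c. and strictly positive there, such that*

$$\log^+\frac1{f(x)}=o\bigl(W(|x-\sigma|)\bigr)\qquad\text{as }x\to\sigma. \tag{3}$$

*Then $f$ is a density of $Q_\nu$ for some intensity $\nu$.*

Given any positive, continuous, decreasing $w=o(W)$, take $f(x)\propto e^{-w(|x|)}$ on $0<|x|<1$. The resulting mean satisfies $P\{|M|\le\varepsilon\}\le e^{-w(\varepsilon)}$ for all small $\varepsilon$. Hence $W$ cannot be replaced by $w$ in (2).

**5. Two examples.**

5.1. *Rough densities.* By Proposition 3, the mean of a homogeneous normalized RMI can have a continuous, nowhere differentiable density on $[0,1]$. By Proposition 2, an absolutely continuous intensity can yield a density that is essentially unbounded on every subinterval of $(0,1)$: take $f\propto\sum_k2^{-k}|x-a_k|^{-1/2}$, with $(a_k)$ dense in $(0,1)$.

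Now let $K\subset(0,1)$ be compact, nowhere dense and of positive measure, and consider the densities on $(0,1)$ proportional to

$$2-\mathbb 1_K\qquad\text{and}\qquad1+\mathbb 1_K.$$

The first is l.s.c., so it comes from an absolutely continuous intensity. The second does not. Indeed, an l.s.c. version of $1+\mathbb 1_K$ would exceed $1$ on a nonempty open set, and every such set contains an interval disjoint from $K$.

5.2. *A flat zero.* For $\beta>0$ and $\kappa\in\mathbb R$, let

$$f(x)\propto\exp\bigl\{-|x|^{-\beta}\log^\kappa(e/|x|)\bigr\},\qquad0<|x|<1.$$

Then $f$ is the density of the mean of a normalized RMI if and only if

$$\beta<\tfrac12,\qquad\text{or}\qquad\beta=\tfrac12\ \text{ and }\ \kappa<\tfrac12.$$

In these cases (3) holds. In all other cases $\int_{-\varepsilon}^\varepsilon f\le2\varepsilon f(\varepsilon)\le e^{-W(\varepsilon)}$ for small $\varepsilon$, which contradicts (2). By Proposition 2, none of these densities comes from an absolutely continuous intensity.

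## APPENDIX

We begin with a device common to Propositions 1 and 5. Fix an intensity $\nu_0$, with associated sums $(Y^0,T^0)$. For a finite measure $\theta$ on $\mathbb R\times(0,+\infty)$, put

$$\Phi(\theta)=e^{|\theta|}Q_{\nu_0+\theta}-Q_{\nu_0}=\sum_{n\ge1}\frac1{n!}\int P\left\{\frac{Y^0+\sum_{i\le n}v_ix_i}{T^0+\sum_{i\le n}v_i}\in\cdot\right\}d\theta^{\otimes n}. \tag{A.1}$$

This is a positive measure of mass $e^{|\theta|}-1$. When a further finite measure $\theta'$ is added, call its Poisson points *new*. Then

$$\Phi(\theta+\theta')-\Phi(\theta)=e^{|\theta|}(e^{|\theta'|}-1)\,P\{M\in\cdot\mid\text{there is a new point}\}. \tag{A.2}$$

Let $V$ be a union of at most two intervals. A *test function* is a nonzero continuous $\psi\ge0$ with compact support in the interior of one of them.

PROPOSITION A1. *Let $H:V\to(0,+\infty]$ be l.s.c. and integrable. Let $\Theta$ be a class of finite measures that contains $0$ and is closed under addition. Suppose that for every $\theta\in\Theta$, test function $\psi$ and $\eta>0$ there is $\theta'\in\Theta$ for which* (A.2) *is carried by $V$, has mass $\int\psi$, and has a density $\Delta$ that is continuous on $V$ and satisfies $\Delta\le\psi+\eta H$ there. Then $\Phi(\theta)=H\,dx$ for some finite measure $\theta$ that is a countable sum of members of $\Theta$.*

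PROOF. Start from $\theta_0=0$ and $H_0=H$. Suppose that $H\,dx-\Phi(\theta_k)$ has an l.s.c. density $H_k\ge4^{-k}H$ on $V$. On an open interval, a nonnegative l.s.c. function is an increasing limit of continuous functions with compact support. So there is a test function $\psi\le H_k/2$ with $\int\psi\ge\frac15\int H_k$.

Apply the hypothesis with $\eta=4^{-k-1}$ and set $\theta_{k+1}=\theta_k+\theta'$. Then $\Delta\le\frac34H_k$. Hence $H_{k+1}=H_k-\Delta$ is l.s.c., $H_{k+1}\ge H_k/4$ and $\int H_{k+1}\le\frac45\int H_k$.

Since $e^{|\theta_k|}-1\le\int H$, the measures $\theta_k$ increase to a finite measure $\theta$. Monotone convergence in (A.1) gives $\Phi(\theta)=H\,dx$. □

In both applications, given $\theta$ and $\psi$, we define $g$ and $\lambda$ by

$$g=\psi\Big/\!\int\psi,\qquad e^{|\theta|}(e^\lambda-1)=\int\psi. \tag{A.3}$$

The new points are built from independent variables $X_i$ with density $g$ and $U_i$ uniform on $(0,1)$, for $i\le N$, where $N$ is Poisson with mean $\lambda$. The *leading* new point is the one with the largest $U_i$.

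PROOF OF PROPOSITION 1. Take $V=J$ and $H=\varepsilon h/(1-\varepsilon)$. Let $\Theta$ consist of the finite absolutely continuous measures with compact support in $J\times(0,+\infty)$. Given $\theta$, $\psi$ and $\eta$, let the new points be $(X_i,e^{nU_i})$, and condition on $N\ge1$.

Let $p$ and $X$ be the weight and location of the leading point. Then $M=pX+Z$, with $X$ independent of $(p,Z)$ and $|Z|\le C(1-p)$. So $M$ has density

$$x\mapsto E\bigl[p^{-1}g\bigl((x-Z)/p\bigr)\bigr]. \tag{A.4}$$

As $n\to\infty$, $p\to1$ a.s. Moreover, $1/p$ is at most $N$ plus the total size of the old points, an integrable variable that does not depend on $n$. By dominated convergence, (A.4) is continuous and tends to $g$ uniformly.

It vanishes outside a fixed compact subinterval of $J$, on which $H$ is bounded away from zero. Hence $\Delta\le\psi+\eta H$ for large $n$. Proposition A1 now gives $\theta$ with $\Phi(\theta)=H\,dx$, and therefore $e^{|\theta|}=1/(1-\varepsilon)$. □

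PROOF OF PROPOSITION 2. Assume (ii) and put $J=\{f>0\}$. Take $\nu_0=g(x)\,dx\,v^{-1}e^{-v}dv$, where $g$ is a continuous probability density with compact support in $J$. Then $Q_{\nu_0}$ has a density $f_0$ of the form (A.4), with $p$ the largest weight.

Given that the largest size is $u$, the expected total size is $u+\int_0^ue^{-v}dv\le2u$. So $E[1/p]\le2$, and $f_0$ is continuous with compact support in $J$. Thus $f_0\le Lf$ for some $L\ge1$. Apply Proposition 1 with $h=(2Lf-f_0)/(2L-1)$ and $1-\varepsilon=1/(2L)$ to obtain (i).

Conversely, assume (i). Given the sizes, the locations are independent and have densities. A convolution $g_1*g_2$ of two densities is l.s.c., being the increasing limit of the continuous functions $(g_1\wedge n)*g_2$. Condition on everything except the locations of the two largest points. Fatou's lemma then shows that $M$ has an l.s.c. density $f$.

Replace $f(x)$ by $\lim_{r\downarrow0}\operatorname{ess\,inf}_{|z-x|<r}f(z)$. This function is l.s.c., is at least $f$ everywhere and is at most $f$ a.e., so it is again a density. It vanishes outside the interior $J$ of the convex hull of the support of $M$. It remains to show that, near each $\sigma\in J$, $Q_\nu$ dominates a positive multiple of Lebesgue measure. We may take $\sigma=0$.

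The points $(v_ix_i,v_i)$ form a Poisson process whose mean measure has a density $k$ and charges both open quadrants of the upper half-plane. Choose bounded integrable functions $0\le k_\pm\le k$ with positive integrals, one on each quadrant. The continuous functions $k_\pm*k_\pm$ are positive on open discs of some radius $r$, centered at points $z_\pm$ in the respective quadrants.

We may assume that $z_\pm$ have rational first coordinates. Then $n_+z_++n_-z_-=(0,t)$ for some positive integers $n_\pm$ and some $t>0$. For $j\ge1$ and $m=j(n_++n_-)$, the continuous function $(k_++k_-)^{*2m}$ is positive on the open disc with center $(0,jt)$ and radius $mr$.

Write $(Y,T)$ as the sum of a compound Poisson vector with Lévy density $k_++k_-$ and an independent vector $Z$. Choose $B$ with $P\{|Z|\le B\}>0$, and then $j$ with $jt>1$ and $mr>B+1$. Consider the event that $|Z|\le B$ and the compound Poisson vector has exactly $2m$ jumps. It shows that the law of $(Y,T)$ dominates a positive multiple of Lebesgue measure on the unit disc around $(0,jt)$. The required bound for $Y/T$ follows. □

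PROOF OF PROPOSITION 3. Extend functions on $[0,1]$ by zero, and write $g_p(x)=g(x/p)/p$. Let $\rho$ be a finite measure with compact support in $(0,+\infty)$. Let $p_1,\dots,p_N$ be the points of a Poisson process with mean measure $\rho$, divided by their sum. If there are no points, set $N=1$ and $p_1=1$. Define

$$A(g)=E[g_{p_1}*\cdots*g_{p_N}]=ag+K(g),$$

where $a=P\{N=1\}>0$ and $K$ is the contribution of $\{N\ge2\}$.

The map $A$ is an everywhere convergent power series on $L^1[0,1]$. Its derivative $A'(g)h$ is obtained by replacing one factor at a time by $h$ and summing. We regard $A'(g)$ as an operator on $L_0^1=\{h\in L^1[0,1]:\int h=0\}$. For probability densities $g$ and $\bar g$,

$$\|A'(g)-A'(\bar g)\|\le E[N^2]\,\|g-\bar g\|_1. \tag{A.5}$$

Call $(\rho,\bar g)$ a *solution* if $\bar g$ is a continuous, strictly positive probability density on $[0,1]$, $A(\bar g)=f$, and $D=A'(\bar g)$ is invertible on $L^1_0$. The pair $(0,f)$ is a solution.

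Given a solution, let $\rho_n$ be $\rho$ plus $\log(5/4)$ times the law of $e^{-n(1+U)}$, with $U$ uniform on $(0,1)$. We claim that for each small $\delta>0$ and all large $n$ there is a solution $(\rho_n,g)$ with $\|g-\bar g\|_1\le\delta$. In Steps 1–3, constants do not depend on $\delta$ or $n$, and $o(1)$ refers to $n\to\infty$, uniformly in $g$.

A new point is present with probability $1/5$, so the map associated with $\rho_n$ is

$$A_n(g)=\tfrac45A(g)+\tfrac15\{aB_n(g)+K_n(g)\}. \tag{A.6}$$

Here, given that there is a new point, $aB_n$ is the contribution of configurations with at most one old point, and $K_n$ that of configurations with at least two.

Use the same uniform variables for every $n$. In $B_n$ the largest weight $p$ tends to $1$ a.s. In $K_n$ the old weights tend to their former values and the new weights tend to $0$. Let $N^*$ be the total number of points. It has all moments and does not depend on $n$. For large $n$, the largest weight and all old weights are at least $1/(CN^*)$. These bounds justify each use of dominated convergence below.

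*Step 1: estimates in $L^1$.* Suppose the weights in a convolution product of factors $\bar g_{p_i}$ converge, and at least one limit is positive. Then the product converges in $L^1$ to the product of the factors with positive limiting weights. Hence

$$\|A_n(\bar g)-f\|_1\to0. \tag{A.7}$$

Let $L_n$ be the part of $B_n'(\bar g)$ in which $h$ replaces the factor with the largest weight. Before expectations are taken, every other term of $B_n'(\bar g)$, and every term of $K_n'(\bar g)$, has the form

$$h\mapsto\int h(y)\,k_n(\cdot-t_ny)\,dy,$$

where $t_n$ converges and the density $k_n$ converges in $L^1$. Such operators converge in norm, and the limit vanishes on $L^1_0$ if $t_n\to0$. Therefore, in operator norm,

$$A_n'(\bar g)=D+\tfrac a5(L_n-I)+o(1).$$

Write $K'=K'(\bar g)$. Then $K'h=\int h(y)k^y\,dy$, where $y\mapsto k^y$ is continuous from $[0,1]$ to $L^1$; let $\omega$ be its modulus of continuity. The operator $L_n$ is Markov. It moves $y$ to $py+(1-p)Z$ for a random $Z\in[0,1]$, a displacement of at most $1-p$. Thus $\|L_n\|\le1$ and

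$$\|K'(L_n-I)\|\le E\,\omega(1-p)\to0.$$

Since $aD^{-1}=I-D^{-1}K'$, these facts and (A.5) for $A_n$ give, for every probability density $g$,

$$\|I-D^{-1}A_n'(g)\|\le\tfrac25+C\|g-\bar g\|_1+o(1). \tag{A.8}$$

*Step 2: uniform estimates.* Let

$$\mathscr G=\Bigl\{g:\int g=1,\ |g-\bar g|\le\bar g/2\ \text{a.e.},\ \|g-\bar g\|_1\le\delta\Bigr\},$$

a closed convex subset of $L^1$. When any one factor is deleted from a product in $K$ or $K_n$, an old factor remains, and its supremum is at most $CN^*$. Consequently, for $g\in\mathscr G$,

$$\|K'h\|_\infty\le C\|h\|_1,\qquad\|K(g)-K(\bar g)\|_\infty+\|K_n(g)-K_n(\bar g)\|_\infty\le C\delta.$$

Also $K_n(\bar g)\to K(\bar g)$ uniformly. To see this, split each product into two groups, each containing an old factor. Both groups are bounded and converge in $L^1$, hence in $L^2$, so their convolution converges uniformly.

Finally, $B_n(g)(x)=E[p^{-1}g(y)]$ with $y=(x-(1-p)Z)/p$, and $|y-x|\le1-p$ whenever $y\in[0,1]$. By uniform continuity of $\bar g$, we get $0\le B_n(g)\le\frac32\bar g+o(1)$ on $[0,1]$. Hence $|B_n(g)-g|\le\frac32\bar g+o(1)$.

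*Step 3: a fixed point.* Set $\Psi(g)=g-D^{-1}(A_n(g)-f)$. For small $\delta$ and large $n$, (A.8) gives $\|\Psi'\|\le1/2$ on $\mathscr G$. Together with (A.7), this shows that $u=\Psi(g)-\bar g$ satisfies $\|u\|_1\le\delta$ for $g\in\mathscr G$. From (A.6),

$$au=K'(g-\bar g-u)-\tfrac45\{K(g)-K(\bar g)\}-\tfrac15\{K_n(g)-K(\bar g)\}-\tfrac a5\{B_n(g)-g\}.$$

Step 2 yields $|u|\le\frac3{10}\bar g+C\delta+o(1)\le\bar g/2$ for small $\delta$ and large $n$. So $\Psi$ is a contraction of $\mathscr G$ into itself.

Its fixed point $g$ satisfies $A_n(g)=f$, and $A_n'(g)$ is invertible by (A.8). The part of $A_n(g)$ with at least two factors is continuous, because $g$ is bounded. The remaining part is a positive multiple of $g$. Hence $g$ has a continuous version on $[0,1]$, which is at least $\bar g/2$. This proves the claim.

*Step 4: the limit.* Iterate the claim from $(0,f)$, taking $\delta\le2^{-k}\varepsilon$ and $n\ge k$ at the $k$th stage. The densities $g^{(k)}$ converge in $L^1$ to a probability density $g$ with $\|g-f\|_1\le\varepsilon$. The measures $\rho^{(k)}$ increase to an absolutely continuous measure $\rho$ with infinite mass and $\int v\,\rho(dv)<+\infty$.

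Realize the corresponding Poisson processes as an increasing sequence. Attach a uniform variable to each point, and obtain its location at stage $k$ from the quantile function of $g^{(k)}$. The sizes are summable and the locations are bounded and converge a.s. So the means at stage $k$ converge a.s. to the mean for $g\,dx\,\rho(dv)$. Each of them has density $f$, and hence so does the limit. □

The proof of the lower bound uses the following elementary estimate. Let $\theta_1,\dots,\theta_j$ be nonzero finite measures with $\sum_i\theta_i\le\nu$. The Poisson process can be realized as the union of a *residual* process with mean measure $\nu-\sum_i\theta_i$ and, for each $i$, the first $N_i$ terms of an i.i.d. sequence with law $\theta_i/|\theta_i|$. Here $N_i$ is Poisson with mean $|\theta_i|$, and all these objects are independent.

PROPOSITION A2. *Let $E_0$ be an event determined by the residual process. Suppose that, almost surely on $E_0$, there are integers $0\le n_i\le k_i$ such that the residual process, together with the first $n_i$ terms of each sequence, gives $|M|\le\varepsilon$. The $n_i$ may depend on the residual process and on the sequences, while the $k_i$ are constants. Then*

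$$-\log P\{|M|\le\varepsilon\}\le-\log P(E_0)+\sum_i\Bigl(|\theta_i|+k_i\log^+\frac{k_i}{|\theta_i|}\Bigr).$$

PROOF. Condition on the residual process and the sequences, and use $P\{N_i=n\}\ge e^{-|\theta_i|}(|\theta_i|/k_i)^n$ for $n\le k_i$. □

PROOF OF PROPOSITION 4. Take $\sigma=0$ and write $y=vx$. Suppose that (2) fails. Then for some $\gamma>0$ and all small $\varepsilon$,

$$P\{|M|\le\varepsilon\}\le e^{-\gamma W(\varepsilon)}. \tag{A.9}$$

In particular $P\{M=0\}=0$, which forces $\nu\{y\ne0\}=+\infty$.

The measure $\nu$ charges both $\{y>0\}$ and $\{y<0\}$. Any finite measure $\Lambda$ on the line satisfies $\liminf_{\tau\downarrow0}\Lambda([z-\tau,z+\tau])/\tau>0$ for $\Lambda$-almost every $z$. Multiplying all sizes by a constant does not change $M$. So we may assume that there are $b,c_0>0$ such that, for all small $\tau$,

$$\nu\{|y-1|\le\tau,\ v\ge c_0\}\ge c_0\tau,\qquad\nu\{|y+b|\le\tau,\ v\ge c_0\}\ge c_0\tau. \tag{A.10}$$

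Let $p_n/q_n$ be the continued fraction convergents of $b$. They are in lowest terms, $q_0=1$, and $|q_nb-p_n|\le1/q_{n+1}\le1/q_n$ whenever there is a next convergent. If $b$ is rational, the last convergent equals $b$ [Khinchin (1964)].

For $r\in\{1,\frac12,\frac14,\dots\}$, call the set $\{r/2<|y|\le r\}$ *level $r$*. Let $m(r)$ be its $\nu$-measure, and put $d(r)=rm(r)$. Then $\sum_rd(r)<+\infty$ and $\sum_rm(r)=+\infty$. Call $r$ *active* if $m(r)\ge r$. The inactive levels have total measure at most $2$, so infinitely many levels are active.

Let $\mathscr S$ consist of the active $r$ and the numbers $1/q_n$. Every member of $\mathscr S$ is the reciprocal of an integer.

*Step 1.* We show that there is $c_1>0$ with the following property. If $\delta$ is active and small, $r$ is active, $s\in\mathscr S$ and $\delta\le r\le\sqrt\delta\le s$, then

$$d(r)\le80\exp\Bigl(-\frac{c_1r}{s\delta}\Bigr). \tag{A.11}$$

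Choose measures $\theta_i\le\nu/5$ as follows.

- The measures $\theta_1$ and $\theta_2$ are carried by the two sets in (A.10) with $\tau=\delta^2$, and have mass $c_0\delta^2/5$.
- The measures $\theta_3,\theta_4,\theta_5$ are carried by the levels $s,r,\delta$, and have masses $s/10$, $m(r)/10$, $\delta/10$. Each charges only one sign of $y$. We omit $\theta_3$ if $s$ is not active.

Let $Y'$ be the sum of $y$ over the residual process. Its absolute value is at most the sum of $|y|$ over the whole process. Hence there is $B$, depending only on $\nu$, such that $E_0=\{|Y'|\le B\}$ has probability at least $1/2$.

Fix $\eta\in(0,1)$ and put $N=\lceil\eta/(\delta\log(1/\delta))\rceil$. Set $q=1$ if $s$ is active, and $q=1/s$ otherwise. In both cases $q$ is the denominator of a convergent, and $q\le\delta^{-1/2}$. Any $q$ consecutive multiples of $b$ therefore come within $3/(2q)$ of every point modulo $1$.

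So, on $E_0$, for each target $t\in[-6,6]$ there are integers $n_2\in[N,N+q)$ and $n_1$ with

$$|Y'+n_1-n_2b-t|\le3/(2q).$$

For small $\delta$ we have $0\le n_1,n_2\le CN$. Inserting $n_1$ points from $\theta_1$ and $n_2$ points from $\theta_2$ adds an error of at most $2CN\delta^2\le1/(2q)$. Thus every target in $[-6,6]$ can be reached by $Y$ within $2/q$, with $T\ge c_0N$.

The accuracy can be refined. Suppose every target in $[-j,j]$ can be reached within $L\le2$, and points of one sign are available from level $u$. Then every target $t\in[-j+2,j-2]$ can be reached within $u$, using at most $4L/u$ of these points. If the sign is positive, aim first at $t-L$, so as to land in $[t-2L,t]$, and then add points until the sum is at least $t-u$. The negative case is symmetric.

Refine with level $s$ if it is active. In either case the accuracy is then at most $2s$. Refine next with level $r$, and then with level $\delta$. This gives $|Y|\le\delta$, with $k_3=8/s$, $k_4=8s/r$ and $k_5=4r/\delta$. Hence $|M|\le\varepsilon:=\delta/(c_0N)$.

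In Proposition A2, the measures $\theta_1,\theta_2$ contribute at most $C\eta/\delta$ for small $\delta$, with $C$ independent of $\eta$. The measures $\theta_3,\theta_5$ contribute $O(\delta^{-1/2}\log(1/\delta))$. Also $m(r)\le\delta^{-1}\sup_{u\le\sqrt\delta}d(u)=o(1/\delta)$. Therefore, uniformly in $r$ and $s$ as $\delta\to0$,

$$-\log P\{|M|\le\varepsilon\}\le\frac{C\eta+o(1)}\delta+\frac{8s}r\log^+\frac{80s}{d(r)}.$$

On the other hand, $W(\varepsilon)\sim\sqrt{2c_0\eta}/\delta$. Choose $\eta$ so small that $\gamma\sqrt{2c_0\eta}>C\eta$. Then (A.9) forces the last term to be at least $8c_1/\delta$ for some $c_1>0$, and (A.11) follows.

*Step 2.* For active $\delta$, let $s(\delta)$ be the smallest member of $\mathscr S\cap[\sqrt\delta,1]$. Since $\mathscr S$ accumulates at $0$, we have $s(\delta)\to0$ as $\delta\to0$. Taking $r=\delta$ in (A.11) and using $d(\delta)\ge\delta^2$, we get, for small active $\delta$,

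$$\sqrt\delta\le3e^{-c_1/(4s(\delta))}. \tag{A.12}$$

For small $s\in\mathscr S$, consider the finite set $\mathscr C_s$ of active $r$ with $s(r)=s$. If it is nonempty, let $\delta'$ be its least element. Each $r\in\mathscr C_s$ satisfies $r\le s^2<s$, and so $r<\sqrt{\delta'}$ by the minimality of $s(\delta')$. Thus (A.11) applies and gives

$$\sum_{r\in\mathscr C_s}d(r)\le80\sum_{j\ge0}e^{-c_12^j/s}\le Ce^{-c_1/s}.$$

Now fix a small active $\delta$ and put $s=s(\delta)$. An active $r<s$ satisfies $r<\sqrt\delta$. By (A.12), $\sqrt r\le s$, so $s(r)\le s$. Summing the last bound over the integer values of $1/s(r)$, we obtain

$$\sum_{r<s,\ r\text{ active}}d(r)\le Ce^{-c_1/s}. \tag{A.13}$$

*Step 3.* Keep $\delta$ and $s$, and let $p/q$ be the last convergent with $q\le1/s$. If there is a next denominator, its reciprocal belongs to $\mathscr S$ and is less than $s$, hence less than $\sqrt\delta$. In either case (A.12) gives $|p-qb|\le s^4$.

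Take $\theta_1,\theta_2\le\nu/5$ on the sets (A.10) with $\tau=s^5$, each of mass $c_0s^5/5$. Let $E_0$ be the event that the residual process satisfies two conditions:

- all its points with $y\ne0$ lie in active levels below $s$;
- the sum of $|y|$ over those levels is at most $s^4$.

The set excluded by the first condition has measure at most $\nu\{|y|>1\}+s^{-1}\sum_rd(r)+2\le C/s$. The second condition is independent of the first, and has probability at least $1/2$ by (A.13) and Markov's inequality. So $P(E_0)\ge e^{-C/s}$.

On $E_0$, inserting $p$ points from $\theta_1$ and $q$ points from $\theta_2$ gives $|Y|\le Cs^4$ and $T\ge c_0$. Since $p,q\le C/s$, Proposition A2 yields

$$-\log P\{|M|\le Cs^4\}\le Cs^{-1}\log(1/s).$$

But $W(Cs^4)\ge s^{-2}$ for small $s$, and $s$ can be taken arbitrarily small. This contradicts (A.9). □

PROOF OF PROPOSITION 5. Take $\sigma=0$ and put

$$w(\varepsilon)=\varepsilon^{-1/2}+\log^+\frac1{f(\varepsilon)}+\log^+\frac1{f(-\varepsilon)}.$$

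Then $w=o(W)$, and $f(x)\ge e^{-w(|x|)}$ near $0$. We construct an intensity under which $Y$ is very unlikely to be near an integer, and then add only points with $vx\in\mathbb Z$. The use of lacunary Poisson series to produce irregular infinitely divisible laws is classical; see Section 27 of Sato (1999).

*Step 1: a variable that avoids the integers.* Choose $\varepsilon_0$ such that $\max(4,w)\le W$ on $(0,\varepsilon_0]$, and let

$$\bar w(u)=\sup\{w(\varepsilon):\varepsilon\le\varepsilon_0,\ W(\varepsilon)\le u\},$$

with $\sup\emptyset=0$. Then $\bar w(u)=o(u)$ as $u\to\infty$. Starting from $r_0=1$, we can therefore choose integers $m_k\ge10$ recursively, with $r_k=r_{k-1}/m_k$, such that

$$2e^{-m_k/144}\le e^{-6\bar w(4/r_k)}.$$

Let $Y_0=\sum_{k\ge1}r_kN_k$, where the $N_k$ are independent Poisson variables with means $m_k/2$.

The variable $Z_k=r_{k-1}^{-1}\sum_{j\ge k}r_jN_j$ has mean in $[1/2,5/9]$ and jumps at most $1/m_k$. Hence $\log E\exp\{tm_k(Z_k-EZ_k)\}\le t^2m_k$ for $|t|\le1$. Taking $t=\pm1/12$ gives

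$$P\{|Z_k-EZ_k|\ge1/6\}\le2e^{-m_k/144}.$$

Outside this event, $Z_k\in(1/4,3/4)$. Then $Y_0$ is at distance more than $r_{k-1}/4$ from the lattice $r_{k-1}\mathbb Z$, which contains $\mathbb Z$. For $\varepsilon\le\varepsilon_0$, choose $k$ with $r_k<4/W(\varepsilon)\le r_{k-1}$. We obtain

$$P\{\operatorname{dist}(Y_0,\mathbb Z)\le1/W(\varepsilon)\}\le e^{-6w(\varepsilon)}. \tag{A.14}$$

*Step 2: the starting intensity.* Fix $x_0\in J$ with $x_0>0$, and set

$$\nu_0=\delta_0(dx)\,\frac4v\mathbb 1_{(0,1)}(v)\,dv+\sum_{k\ge1}\frac{m_k}2\,\delta_{(x_0,\,r_k/x_0)}.$$

The corresponding random measure is $G\delta_0+(Y_0/x_0)\delta_{x_0}$, with $G$ independent of $Y_0$.

Let $S$ be the sum of the points of any Poisson process on $(0,B]$, with $ES<+\infty$. Then $\log Ee^{zS}\le ES\,(e^{zB}-1)/B$ for $z\ge0$. Taking $z=B^{-1}\log t$ gives

$$P\{S\ge t\}\le e^{-ct\log t}\qquad\text{for large }t. \tag{A.15}$$

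Write $G=G_1+G_2$ with i.i.d. summands of Lévy density $2/v$ on $(0,1)$. Their characteristic function has modulus $\exp\{-2\int_0^{|t|}(1-\cos u)u^{-1}du\}=O(t^{-2})$, so they have a bounded density. Hence $G$ has a bounded continuous density $p_G$ that vanishes on $(-\infty,0]$. By (A.15), for large $u$,

$$p_G(u)\le CP\{G_1\ge u/2\}\le e^{-cu\log u}. \tag{A.16}$$

*Step 3: a uniform bound near zero.* Let $V=J\setminus\{0\}$. Let $\Theta$ consist of the finite measures that have compact support in $V\times(0,+\infty)$ and are carried by $\{vx\in\mathbb Z\}$. Given $\theta\in\Theta$ and a test function $\psi$, use (A.3) and let the new points be

$$\bigl(X_i,\ \lceil e^{nU_i}\rceil/|X_i|\bigr).$$

Their mean measure $\theta_n'$ belongs to $\Theta$, and their values of $y=vx$ all have the same sign.

Under $\nu_0+\theta+\theta'_n$ we have $Y-Y_0\in\mathbb Z$, so $|Y|\ge\operatorname{dist}(Y_0,\mathbb Z)>0$ a.s. Put $T'=T-G$. Since $G$ is independent of $(Y,T')$, the mean has density

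$$F_n(x)=x^{-2}E\bigl[|Y|\,p_G(Y/x-T')\bigr],$$

which is continuous for $x\ne0$. We claim that, for some $\varepsilon_1>0$ independent of $n$,

$$F_n(x)\le e^{-2w(|x|)},\qquad0<|x|\le\varepsilon_1. \tag{A.17}$$

Let $S$ be the sum of $|y|$ over the points of $\nu_0+\theta$. It satisfies (A.15). Because the new points have one sign, their sum of $|y|$ is at most $|Y|+S$. All nonzero locations have modulus at least some $\ell>0$ independent of $n$. Thus $T'\le(|Y|+2S)/\ell$.

Suppose $|x|\le\ell/2$ and $u:=Y/x-T'>0$. Then $|Y|=|x|(u+T')$, and so

$$\operatorname{dist}(Y_0,\mathbb Z)\le|Y|\le C_1|x|(u+S),$$

with $C_1$ independent of $n$. Put $t=1/(2C_1|x|W(|x|))$, and note that $t\log t\ge cW(|x|)$ for small $|x|$. At least one of the following must hold:

$$\operatorname{dist}(Y_0,\mathbb Z)\le1/W(|x|),\qquad S\ge t,\qquad u\ge t.$$

Moreover, $|Y|p_G(u)\le C_1|x|(1+S)(1+u)p_G(u)$. On the first two events, use the boundedness of $(1+u)p_G(u)$, the Cauchy–Schwarz inequality, (A.14) and (A.15). On the third, use (A.16). This gives

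$$F_n(x)\le\frac C{|x|}\bigl(e^{-3w(|x|)}+e^{-cW(|x|)}\bigr),$$

with constants independent of $n$. Since $w(\varepsilon)\ge\varepsilon^{-1/2}$ and $w=o(W)$, (A.17) follows.

The same argument, with no added points, applies to the density $f_0$ of $Q_{\nu_0}$. This density is continuous off $0$ and vanishes outside $[0,x_0]$. Therefore $f_0\le Lf$ on $V$ for some $L\ge1$.

*Step 4: completion.* Let $H=2Lf-f_0$. It is l.s.c. and integrable on $V$, and $H\ge f$. We check the hypothesis of Proposition A1 with $\theta'=\theta_n'$.

Condition on $N\ge1$. Let $X$ be the location of the leading point and $y$ its value of $vx$. Let $T''$ be the total size of all the other points. Then $1/M=(y/X+T'')/Y$, and $X$ is independent of $(y,Y,T'')$. The density $\tilde g$ of $1/X$ is continuous with compact support, and $1/M$ has density

$$z\mapsto E\Bigl[\Bigl|\frac Yy\Bigr|\,\tilde g\Bigl(\frac{Yz-T''}y\Bigr)\Bigr].$$

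As $n\to\infty$, $Y/y\to1$ and $T''/y\to0$ a.s., while $|Y/y|\le N+S$. So this density is continuous and tends to $\tilde g$ uniformly on bounded sets. Consequently, the density $\Delta_n$ of (A.2) is continuous off $0$ and tends to $\psi$ uniformly on $\{|x|\ge\varepsilon\}$ for every $\varepsilon>0$. It vanishes outside a fixed compact subinterval of $J$.

Let $\eta>0$. Since $\Delta_n\le e^{|\theta|+\lambda}F_n$ and $H(x)\ge e^{-w(|x|)}$ near $0$, (A.17) gives $\varepsilon_2>0$ such that $\Delta_n\le\eta H$ on $0<|x|\le\varepsilon_2$ for all $n$. On the rest of the compact subinterval, $H$ is bounded away from zero, so $\Delta_n\le\psi+\eta H$ there for large $n$.

Proposition A1 now provides $\theta$ with

$$e^{|\theta|}Q_{\nu_0+\theta}=(f_0+H)\,dx=2Lf\,dx.$$

Comparing total masses gives $Q_{\nu_0+\theta}=f\,dx$. □
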